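# Asymptotically Optimal k-Way Fusion Moves for Consistent Labelings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delong, Veksler and Boykov reduced the fusion of two labelings under a label-cost objective to weighted vertex-cover. When the labelings share models, this gives a 2-approximation. We extend the reduction to $k$ labelings and determine asymptotically how well it can be solved. We assume the labelings are *consistent*: each assigns every observation to its best model, with a common rule for ties. Our algorithm loses a factor only on the model penalties. For two labelings the factor is $4/3$, which is optimal if P ≠ NP and the Unique Games Conjecture holds. If each penalized model occurs in at most $s$ labelings, the factor is at most $c_sk+s$, where $c_s^s+c_s=1$. With unrestricted sharing it is $k-\sqrt{2k\ln k}+o(\sqrt k)$. Unless P = NP, the coefficient $c_s$ is optimal for every fixed $s$, and the last bound is optimal up to $o(\sqrt k)$.

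## 1 Introduction

This paper concerns the problem of combining several solutions of a multi-model estimation problem into a better one. Each solution is a labeling that assigns a model, such as a line or a motion, to every observation. The objective charges for poor fit and for each model used. A *fusion move* [2] lets every observation keep the label it has in any one of the given solutions, called *parents*, and seeks the cheapest such combination.

The main theorem of Delong, Veksler and Boykov [1] turns the fusion of two parents into a weighted vertex-cover problem on their models. If the parents have no model in common, the graph is bipartite and the move is exact. Otherwise [1] offers a 2-approximation, and a second construction whose output is no worse than either parent. Their genetic algorithm fuses a population two members at a time. Its members draw on one pool of candidates, so they may well share models.

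We fuse all $k$ parents at once. The key is to record, for each model, the set of parents that use it. For consistent parents these sets form a triangular pattern on every edge of the covering problem. We exploit this pattern by LP rounding, and we prove that no polynomial-time method can gain substantially more from it.

For two consistent parents the factor improves from 2 to $4/3$, and three can be fused within factor 2. For large $k$ the answer depends on how widely models are shared. Disjoint parents give the familiar $k/2$ of $k$-partite vertex-cover, up to lower-order terms. If a model may occur in two parents, the best coefficient of $k$ becomes $(\sqrt5-1)/2$. With unrestricted sharing, the best possible saving over the generic factor $k$ is $\sqrt{2k\ln k}+o(\sqrt k)$. These asymptotic lower bounds need only P ≠ NP. All guarantees compare with the best fusion, not with the global minimum of the objective.

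Section 2 gives definitions and reviews earlier work. Section 3 states the main theorem and develops the reduction and the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Multi-model Objective and Crossovers

Let $\mathcal I$ be a finite set of observations. A labeling $\boldsymbol l=(l_i)_{i\in\mathcal I}$ uses the set of models $\mathcal M(\boldsymbol l)=\{l_i : i\in\mathcal I\}$. Given rational data costs $D_i(m)$ and model penalties $L(m)\ge0$, its energy is

$$E(\boldsymbol l)=D(\boldsymbol l)+L(\boldsymbol l),\qquad D(\boldsymbol l)=\sum_{i\in\mathcal I}D_i(l_i),\qquad L(\boldsymbol l)=\sum_{m\in\mathcal M(\boldsymbol l)}L(m).$$

We are given parents $\boldsymbol l^1,\dots,\boldsymbol l^k$ with $k\ge2$. Write $\mathcal M^p=\mathcal M(\boldsymbol l^p)$, $\mathcal V=\bigcup_p\mathcal M^p$ and $C_i=\{l_i^1,\dots,l_i^k\}$. A *crossover* is a labeling with $l_i\in C_i$ for all $i$. For $k=2$, finding the best crossover is the problem solved by integer program (7) of [1].

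The parents are *consistent* if each $i$ has a linear order $\prec_i$ on $\mathcal V$, along which $D_i$ is nondecreasing, such that $l_i^p$ is the first element of $\mathcal M^p$ for every $p$. This is the hypothesis of [1, Theorem 1], that each parent is a best labeling for its model set, together with a common rule for ties. Breaking ties by model index is one such rule.

The *type* of a model is $T(m)=\{p\in[k]: m\in\mathcal M^p\}$. The parents have *sharing at most $s$* if $|T(m)|\le s$ whenever $L(m)>0$. Thus a free outlier label does not count, and $s=k$ imposes no restriction.

Data costs can be negative, so a plain ratio of energies is not always meaningful. For $\rho\ge1$, we call a crossover $\boldsymbol l$ a *$\rho$-fusion* if

$$E(\boldsymbol l)\le D(\boldsymbol l')+\rho\,L(\boldsymbol l')\qquad\text{for every crossover }\boldsymbol l'. \tag{1}$$

When all data costs are nonnegative, (1) implies an ordinary $\rho$-approximation.

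**Related Work on Fusion and Covering.** The reduction of [1] was extended in [3] to sparse high-order energies, by way of submodular vertex-cover. Eremeev showed that two-parent recombination for facility location is polynomial when facilities open in both parents must stay open (see [5]). Here shared models may be dropped, and this is the source of the difficulty.

Standard LP rounding gives factor $k$ for covering edges of size at most $k$. Hochbaum [6] obtained $2-2/\chi$ for graphs with a given $\chi$-coloring. Our factor $4/3$ is her bound, once one notices that the three types color the fusion graph. Lovász [7] obtained $k/2$ for $k$-partite $k$-uniform hypergraphs. Aharoni, Holzman and Krivelevich [8] showed that this matches the integrality gap, and they treated other colorability conditions. Guruswami, Sachdeva and Saket [9] proved nearly matching NP-hardness. For pure covering, these works settle the case $s=1$ more precisely than we do, so our contribution concerns $s\ge2$.

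Kumar *et al.* [10] showed that, under the Unique Games Conjecture (UGC), an LP integrality gap is the approximation threshold for a broad class of covering problems. Their theorem does not evaluate the gap. We know of no earlier determination of the thresholds in Theorem 1(b) for $s\ge2$, or in Theorem 1(c).

## 3 The Combinatorial Subproblem (*k-Way Fusion*)

For $1\le s\le k$, let $\rho^*(k,s)$ be the infimum of those $\rho$ for which a deterministic polynomial-time algorithm finds a $\rho$-fusion of any $k$ consistent parents with sharing at most $s$. Let $c_s\in(0,1)$ solve $c^s+c=1$, and put

$$\Delta(k,s)=\min_{\tau\in\{1,\dots,s\}}\Big(\tau+\frac{k(1+\ln\tau)}{\tau}\Big).$$

**Theorem 1.** *The following hold, where all lower bounds assume* P ≠ NP.

*(a) $\rho^*(2,2)\le4/3$, with equality under the UGC. For $k\ge3$, $\rho^*(k,k)\le k-1$.*

*(b) $\rho^*(k,s)\le c_sk+s$. For fixed $s$ and $k\to\infty$, $\rho^*(k,s)\ge c_sk-o(k)$.*

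*(c) For all sufficiently large $s$, uniformly in $k\ge s$,*

$$k-\Delta(k,s)-2\;\le\;\rho^*(k,s)\;\le\;k-\Big(1-O\Big(\frac{\ln\ln s}{\ln s}\Big)\Big)\Delta(k,s).$$

*In particular, $\rho^*(k,k)=k-\sqrt{2k\ln k}+o(\sqrt k)$.*

*The algorithms run in time polynomial in $k$ and the input size, and their output is no worse than any parent. The lower bounds hold even for ordinary approximation with nonnegative data costs, and even if the output need not be a crossover.*

The formula for $\rho^*(k,k)$ follows from the displayed bounds and

$$\Delta(k,s)\ge\sqrt{2k\ln k},\qquad \Delta(k,k)\le\sqrt{2k\ln k}+o(\sqrt k). \tag{2}$$

To check (2), note that $(1+\ln\tau)/\tau$ is nonincreasing. So the expression being minimized is at least $\sqrt k\,(1+\frac12\ln k)\ge\sqrt{2k\ln k}$ when $\tau\le\sqrt k$. For larger $\tau$ it is at least $2\sqrt{k\ln\tau}\ge\sqrt{2k\ln k}$. For the second inequality take $\tau=\lceil\sqrt{(k\ln k)/2}\,\rceil$.

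### 3.1 Reduction to Triangular Vertex-Cover

Call a family of sets *triangular* if it can be listed so that each set contains an element that lies in no earlier set. A set of models is triangular if it can be listed so that their types have this property. Subsets of a triangular set are triangular.

In *prize-collecting vertex-cover*, each edge $A$ of a hypergraph has a penalty $P(A)\in[0,\infty]$. A vertex set $S$ pays its weight $L(S)=\sum_{m\in S}L(m)$ plus $\operatorname{pen}(S)=\sum_{A:\,A\cap S=\emptyset}P(A)$. Put $D_0=\sum_i\min_{m\in C_i}D_i(m)$.

**Theorem 2.** *Given $k$ parents, one can construct in polynomial time a prize-collecting instance on $\mathcal V$, each of whose edges is a subset of some $C_i$, such that:*

1. *every $S$ of finite cost yields a crossover $\boldsymbol l$ with $E(\boldsymbol l)\le D_0+L(S)+\operatorname{pen}(S)$;*
2. *every crossover $\boldsymbol l'$ satisfies $D_0+\operatorname{pen}(\mathcal M(\boldsymbol l'))\le D(\boldsymbol l')$.*

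*Hence an optimal $S$ yields an optimal crossover. If the parents are consistent, every $C_i$ is triangular.*

*Proof.* We use Hammer's expansion of the facility location objective [11]. Sort $C_i$ as $m_1,\dots,m_q$ by nondecreasing $D_i$. For $j<q$, give the edge $\{m_1,\dots,m_j\}$ the penalty $D_i(m_{j+1})-D_i(m_j)$. Give $C_i$ the penalty $\infty$. Merge equal edges by adding their penalties. If $S$ meets every $C_i$, the sums telescope to

$$D_0+\operatorname{pen}(S)=\sum_i\min_{m\in C_i\cap S}D_i(m).$$

Choosing a minimizer for each $i$ gives the first claim, and taking $S=\mathcal M(\boldsymbol l')$ gives the second.

For consistent parents, list $C_i$ in the order $\prec_i$. Each $m\in C_i$ equals $l_i^p$ for some $p\in T(m)$. No earlier model belongs to $\mathcal M^p$, so no earlier type contains $p$. □

As in [1], the number of edges is bounded independently of $|\mathcal I|$, here by $|\mathcal V|^k$. For $k=2$ all finite penalties lie on singletons, and absorbing them into the weights recovers the construction of [1]. The next lemma shows that any hypergraph with triangular edges can arise.

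**Lemma 1.** *Let a hypergraph have nonnegative vertex weights, nonempty vertex types $T(v)\subseteq[k]$ of size at most $s$, and nonempty edges, each given in a triangular order. One can construct $k$ consistent parents, with sharing at most $s$ and nonnegative data costs, whose best crossover has energy equal to the minimum cover weight. Any labeling $\boldsymbol l$ yields a cover of weight at most $E(\boldsymbol l)$.*

*Proof.* Use the vertices as models and their weights as penalties. By adding isolated vertices, assume that each $N^p=\{v:p\in T(v)\}$ is nonempty. Create an observation $i$ for every edge $e$. Let $D_i$ be zero on $e$ and equal to $B$ elsewhere, where $B$ exceeds the total weight. Let $\prec_i$ begin with $e$ in triangular order, and let $l_i^p$ be the first element of $N^p$.

Since $\mathcal M^p\subseteq N^p$, these parents are consistent and have sharing at most $s$. Triangularity gives $e\subseteq C_i$, so every cover yields a crossover whose energy is at most the cover's weight. Conversely, if $E(\boldsymbol l)<B$ then $\mathcal M(\boldsymbol l)$ is a cover of weight $E(\boldsymbol l)$. Otherwise take all vertices. □

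### 3.2 Rounding with Two Thresholds

Fix a rational $\rho$ with $1\le\rho<k$, and put $r=\lfloor\rho\rfloor$ and $\varepsilon=1-\rho/k$. Writing $x(A)=\sum_{m\in A}x_m$, we solve

$$\begin{aligned}\text{(LP)}\quad\text{minimize}\quad&\rho\sum_{m}L(m)x_m+\sum_{A:\,P(A)<\infty}P(A)\max\{0,1-x(A)\}\\ \text{subject to}\quad&x(A)\ge1\ \text{ whenever }P(A)=\infty,\qquad x\in[0,1]^{\mathcal V}.\end{aligned}$$

We may take $x_m=1$ whenever $L(m)=0$. For $k=2$ this is a vertex-cover LP, which one maximum flow solves [4].

The rounding holds a random group of models to a higher threshold than the rest. Sparing a random color class is an idea from [6, 8], and thresholds with a fixed sum underlie the $k/2$ bound [7, 8]. What we need is a group suited to triangular edges.

Draw an integer $\sigma\in\{1,\dots,k-r+1\}$ from a distribution to be chosen in Section 3.3. Then draw a uniform set $R\subseteq[k]$ of size $r+\sigma-1$, and let

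$$F=\{m\in\mathcal V: |T(m)|\ge\sigma,\ T(m)\subseteq R\}.$$

The probability that $m\in F$ depends only on $\tau=|T(m)|$. We denote it by $\pi(\tau)$.

**Lemma 2.** *A triangular set contains at most $r$ members of $F$.*

*Proof.* List these members in triangular order. The first type has at least $\sigma$ elements, and each later type adds at least one. All the types lie in $R$, which has $r+\sigma-1$ elements. □

ROUND($x$)

```
1  draw σ and R, and form F
2  draw ξ ∈ (0,1) and t ∈ (0,1/k) uniformly and independently
3  F' := { m ∈ F : L(m) > 0 and ξ ≤ ε / π(|T(m)|) }
4  t' := (1 − (k − ρ) t) / ρ
5  return S := { m ∉ F' : x_m ≥ t } ∪ { m ∈ F' : x_m ≥ t' }
```

**Lemma 3.** *Suppose the parents are consistent with sharing at most $s$, and $\pi(\tau)\ge\varepsilon$ for $1\le\tau\le s$. Then every model $m$ and every edge $A$ satisfy*

$$\Pr[m\in S]=\min\{1,\rho x_m\},\qquad \Pr[S\cap A\ne\emptyset]\ge\min\{1,x(A)\}.$$

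*Proof.* The threshold $t'$ is uniform on $(1/k,1/\rho)$. So any model with $x_m\ge1/\rho$ is always selected, and this includes all models with $L(m)=0$. If $L(m)>0$, then $\Pr[m\in F']=\varepsilon$, independently of $t$. The threshold applied to $m$ therefore has density $(1-\varepsilon)k=\rho$ on $(0,1/k)$, and density $\varepsilon/(1/\rho-1/k)=\rho$ on $(1/k,1/\rho)$. This proves the first claim.

Let $x_{(1)}\ge\dots\ge x_{(k)}$ be the values on $A$, padded with zeros, and let $m\in A$ attain $x_{(1)}$. We may assume $x_{(1)}<1/\rho$, so that $L(m)>0$. Put

$$y=\min\Big\{x_{(r+1)},\ \frac{1-\rho x_{(1)}}{k-\rho}\Big\}.$$

Then $y\le1/k$: use the first term if $x_{(1)}\le1/k$, and the second otherwise. So the event that $m\in F'$ and $t<y$ has probability $\varepsilon ky=(k-\rho)y$.

On this event $t'>x_{(1)}$, so $m\notin S$. However, at least $r+1$ members of $A$ have value above $t$. By Lemma 2 one of them lies outside $F'$, and it is selected. Adding the disjoint event $m\in S$ gives

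$$\Pr[S\cap A\neq\emptyset]\ge\rho x_{(1)}+(k-\rho)y=\min\{1,\ \rho x_{(1)}+(k-\rho)x_{(r+1)}\}.$$

Finally, $\rho x_{(1)}+(k-\rho)x_{(r+1)}\ge rx_{(1)}+(k-r)x_{(r+1)}\ge x(A)$. □

**Theorem 3.** *Under the hypotheses of Lemma 3, given the rational distribution of $\sigma$, a $\rho$-fusion no worse than any parent can be found in deterministic polynomial time.*

*Proof.* By Lemma 3, edges of infinite penalty are hit with probability one, and the expectation of $L(S)+\operatorname{pen}(S)$ is at most the value of (LP). For any crossover $\boldsymbol l'$, the indicator vector of $\mathcal M(\boldsymbol l')$ is feasible. By Theorem 2, the value of (LP) is therefore at most $\rho L(\boldsymbol l')+D(\boldsymbol l')-D_0$. So any $S$ whose cost is at most the expectation yields (1).

It remains to find such an $S$. The output depends on $t$ and $\xi$ only through $O(|\mathcal V|)$ intervals each. Enumerate these intervals and the values of $\sigma$. Once they are fixed, each event $m\notin S$ or $A\cap S=\emptyset$ is either impossible or of the form $U\subseteq R$, for a known and possibly empty set $U$. Its probability is a ratio of binomial coefficients, even after the membership of some parents in $R$ has been decided. We can thus take the choice of least conditional expected cost and then fix $R$ by the method of conditional expectations.

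Return the best of the resulting crossover and the $k$ parents. □

### 3.3 Choosing the Spared Models

For the upper bounds in Theorem 1, we only need distributions of $\sigma$ with $\pi(\tau)\ge1-\rho/k$ for all $\tau\le s$.

**Few Parents.** For $k=2$, take $\rho=4/3$. Let $\sigma=1$ with probability $2/3$ and $\sigma=2$ otherwise. Then $\pi(1)=\pi(2)=1/3=\varepsilon$. For $k\ge3$, take $\rho=k-1$ and $\sigma$ uniform on $\{1,2\}$. Then $\pi(1)=(k-1)/(2k)\ge1/k$, and $\pi(\tau)\ge1/2$ for $\tau\ge2$. This proves the upper bounds in (a).

**Bounded Sharing.** Take $\rho=r=\lceil c_sk\rceil+s-1$. If $r\ge k$, the upper bound in (b) already follows from (a). Otherwise let $\sigma=1$. For $\tau\le s$,

$$\pi(\tau)=\prod_{j=0}^{\tau-1}\frac{r-j}{k-j}\ge c_s^{\,s}=1-c_s\ge1-\frac rk .$$

**Wide Sharing.** Let $s$ be large, and write $\Delta=\Delta(k,s)$, $\lambda=\ln s$ and $u=\min\{s,\Delta\}$. By (2), $u\ge\sqrt s$. We first show that

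$$\Delta/k=O(\lambda^2/u). \tag{3}$$

If $s\le\sqrt k$, the choice $\tau=s$ gives $\Delta/k\le(2+\lambda)/s$. Otherwise $\tau=\lceil\sqrt k\rceil$ gives $\Delta=O(\lambda\sqrt k)$, so $\Delta/k=O(\lambda^2/\Delta)$. Either estimate implies (3).

Now set

$$\eta=\frac{16\ln\lambda}{\lambda},\qquad J=\lceil\lambda\rceil,\qquad h=\Big\lfloor\frac{(1-\eta)\Delta}{J+1}\Big\rfloor,\qquad d=Jh,\qquad \rho=r=k-d.$$

Since $\Delta\ge\sqrt s$, we have $h\ge1$ and $d=(1-O(\eta))\Delta$, as (c) requires. By (3), $\Delta/k\le\min\{\eta/2,\,1/(J+1)\}$ for large $s$. Let $\sigma=1+jh$, with $j$ uniform on $\{0,\dots,J\}$. We must show that $\pi(\tau)\ge d/k$ for $\tau\le s$.

If $\tau>d$, then $j=J$ gives $\sigma\le\tau$ and $R=[k]$. Hence $\pi(\tau)\ge1/(J+1)\ge d/k$.

If $\tau\le d$, then $\tau\le u$. Consider $j=\lfloor(\tau-1)/h\rfloor$, for which $\sigma\le\tau\le(j+1)h$. The set $R$ omits $a=d-jh$ parents, and $a+\tau\le d+h\le(1-\eta)\Delta$. Using the definition of $\Delta$, we obtain

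$$a\tau\le(1-\eta)\tau(\Delta-\tau)\le(1-\eta)k(1+\ln u),\qquad k-a-\tau\ge(1-\eta/2)k.$$

For this $j$, a given type of size $\tau$ lies in $R$ with probability

$$\prod_{b=0}^{\tau-1}\frac{k-a-b}{k-b}\ \ge\ \exp\Big(-\frac{a\tau}{k-a-\tau}\Big)\ \ge\ e^{-(1-\eta/2)(1+\ln u)}\ \ge\ \frac{s^{\eta/4}}{eu}=\frac{\lambda^4}{eu}.$$

Thus $\pi(\tau)=\Omega(\lambda^3/u)$. By (3), this exceeds $d/k$ for large $s$. All upper bounds in Theorem 1 are now proved.

**Observation 1.** *The over-penalized construction of [1], which charges a shared model separately in each parent, has no guarantee below 2, even for consistent parents.*

Take parents $(m_1,m_3)$ and $(m_3,m_2)$, with $L(m_1)=L(m_2)=1-\delta$ and $L(m_3)=1$. Let $D_i$ be zero on $C_i$ and one elsewhere, and break ties by index. The construction returns $(m_1,m_2)$, of energy $2-2\delta$. The crossover $(m_3,m_3)$ has energy 1.

## 4 Limits of Polynomial-Time Fusion

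By Lemma 1, it suffices to prove hardness for vertex-cover with triangular edges. We use one external result. Put $\beta_n=1/(n-1)$ for $n\ge3$, and put $\beta_2=1/2$ and $\beta_1=1$.

**Theorem 4 ([12, 13]).** *Fix $n\ge3$ and $\delta>0$. There is a polynomial-time map from 3SAT formulas to $n$-uniform hypergraphs $G_n$, with vertex weights $\mu_n$ summing to 1, with the following properties. If the formula is satisfiable, $G_n$ has a cover of weight at most $\beta_n+\delta$. If it is not, every vertex set of weight greater than $\delta$ contains an edge. Under the UGC the same holds for $n=2$.*

For $n=1$ the statement holds trivially, with one vertex and one singleton edge. Karthik and Minzer [14] recently sharpened $\beta_n$ to $1/n$ for $n\ge4$, which we do not need. A proof of the UGC has been announced in [15]. We keep it as an explicit hypothesis and use it only for $k=2$.

Theorem 4 also explains why ties must be broken by a common rule. Take the data costs of Lemma 1 for $G_k$, and let parent $p$ choose the $p$-th vertex of every edge. Each parent is then a best labeling for its models, yet fusion is vertex-cover on $G_k$. So the factor $4/3$ (under the UGC) and the upper bound in (c) fail for arbitrary tie-breaking, unless P = NP.

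### 4.1 From Templates to Hard Instances

A *template* is a fixed hypergraph $H$ as in Lemma 1, with weights $w_h$, an integer $a\ge1$, and an integer $n(h)\ge1$ for each vertex $h$. Every edge must come partitioned into $a$ nonempty *blocks*, with $n(h)=|B|$ for every vertex $h$ of a block $B$. Let $\operatorname{vc}(H)$ be the minimum cover weight, and put

$$\operatorname{val}(H)=\beta_a\sum_hw_h\,\beta_{n(h)}.$$

**Lemma 4.** *For any template $H$ of positive total weight, vertex-cover with triangular edges and types in $[k]$ of size at most $s$ is NP-hard to approximate within any factor below $\operatorname{vc}(H)/\operatorname{val}(H)$. The UGC is assumed if $a$ or some $n(h)$ equals 2.*

*Proof.* From one formula, build $G_a$ and every $G_{n(h)}$. The new vertices are the triples $(h,v,u)$, where $v$ is a vertex of $G_a$ and $u$ is a vertex of $G_{n(h)}$. Such a triple has type $T(h)$ and weight $w_h\mu_a(v)\mu_{n(h)}(u)$.

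Choose an edge $B_1\cup\dots\cup B_a$ of $H$, an edge $(v_1,\dots,v_a)$ of $G_a$, and for each $j$ an edge $(u_h)_{h\in B_j}$ of $G_{|B_j|}$. For every such choice, create the edge

$$\{(h,v_j,u_h): 1\le j\le a,\ h\in B_j\}.$$

It is triangular because the edge of $H$ is. Since $H$ is fixed, the construction has polynomial size.

Suppose the formula is satisfiable. Select $(h,v,u)$ when both $v$ and $u$ belong to the small covers from Theorem 4. In each new edge, some $v_j$ is in its cover, and so is some $u_h$ with $h\in B_j$. We obtain a cover of weight at most $\operatorname{val}(H)+O(\delta)$.

Suppose the formula is unsatisfiable, and let $S$ be a cover. Draw $v\sim\mu_a$ and, independently, one vertex $u_n\sim\mu_n$ for each relevant $n$. The set $S'=\{h:(h,v,u_{n(h)})\in S\}$ has expected weight equal to the weight of $S$. Fix an edge $B_1\cup\dots\cup B_a$ of $H$, and define

$$U_j(v)=\{u:(h,v,u)\notin S\text{ for all }h\in B_j\},\qquad W=\{v:\mu_{|B_j|}(U_j(v))>\delta\text{ for all }j\}.$$

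If $W$ contained an edge $(v_1,\dots,v_a)$, we could pick an edge inside each $U_j(v_j)$ and obtain a new edge that $S$ misses. So $\mu_a(W)\le\delta$. Given $v\notin W$, there is a block that $S'$ misses with probability at most $\delta$. Hence $S'$ misses the fixed edge with probability at most $2\delta$.

By a union bound, $S'$ covers $H$ with probability $1-O(\delta)$. So $S$ has weight at least $(1-O(\delta))\operatorname{vc}(H)$. The implied constants depend only on $H$, and $\delta$ is arbitrary. □

For $k=2$, let $H$ be the triangle on the types $\{1\},\{2\},\{1,2\}$, with weights $1/3$, $a=1$ and $n(h)=2$. Every pair of these types is triangular. We have $\operatorname{vc}(H)=2/3$ and $\operatorname{val}(H)=1/2$, which completes (a).

### 4.2 Wide Sharing

We need to know that a large family of types has a large triangular subfamily. The following is a variant of the bound of Frankl and Pach for disjointly representable sets [16].

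**Lemma 5.** *Let $\tau\ge1$ and $r\ge0$. A family of $\tau$-sets with no triangular subfamily of size $r+1$ has at most $\binom{r+\tau-1}{\tau}$ members.*

*Proof.* We use induction on $r+\tau$. The claim is immediate if $r=0$, if $\tau=1$, or if the family is empty. Otherwise choose an element $p$ of some member $T$.

The members avoiding $p$ have no triangular subfamily of size $r$, since $T$ could be appended to it. The members containing $p$, with $p$ deleted, have none of size $r+1$. So the family has at most $\binom{r+\tau-2}{\tau}+\binom{r+\tau-2}{\tau-1}=\binom{r+\tau-1}{\tau}$ members. □

Let $\tau$ attain $\Delta=\Delta(k,s)$. We may assume $k-\Delta-2>1$. Put

$$n=k-\tau-\Big\lceil\frac{k\ln\tau}{\tau}\Big\rceil\ \ge\ k-\Delta+\frac k\tau-1\ >\ 3 .$$

Let $H$ have one vertex for each $\tau$-subset of $[k]$, with that subset as its type, and equal weights summing to 1. Its edges are all triangular sets of size $n$. Take $a=1$ and $n(h)=n$, so that $\operatorname{val}(H)=1/(n-1)$. By Lemma 5, the complement of a cover has weight at most

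$$\binom{n+\tau-2}{\tau}\Big/\binom k\tau\le\Big(\frac{n+\tau}k\Big)^{\tau}\le\Big(1-\frac{\ln\tau}\tau\Big)^\tau\le\frac1\tau .$$

Therefore $\operatorname{vc}(H)/\operatorname{val}(H)\ge(n-1)(1-1/\tau)\ge n-1-k/\tau\ge k-\Delta-2$. This completes (c).

### 4.3 Bounded Sharing

Fix $s$, and write $c=c_s$ and $Y=1/c$. To reach the exact coefficient $c$, we give each type several levels, as in the $k$-partite gap example of [8]. This calls for a weighted counterpart of Lemma 5 and a suitable measure on the levels.

**Lemma 6.** *Let $\theta$ map the $s$-subsets of $[k]$ to $[0,Y]$, and let $f(y)$ be the fraction of them with $\theta\ge y$. Some triangular family $\mathcal T$ satisfies*

$$\sum_{T\in\mathcal T}\theta(T)\ge k\Big(\int_0^Yf(y)^{1/s}\,dy-o(1)\Big),$$

*where the error tends to zero as $k\to\infty$, uniformly in $\theta$.*

*Proof.* Give the elements of $[k]$ independent uniform times in $[0,1]$. Say that $p$ *closes* $T$ if $p$ is the latest element of $T$. For each $p$ that closes some set, put into $\mathcal T$ one such set of largest $\theta$. Listed by closing time, $\mathcal T$ is triangular.

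Let $N(\mathcal F)$ count the elements that close some member of a family $\mathcal F$. Then $\sum_{T\in\mathcal T}\theta(T)=\int_0^YN(\{T:\theta(T)\ge y\})\,dy$. It suffices to show that $\mathbb E\,N(\mathcal F)\ge(f^{1/s}-o(1))k$, uniformly over families $\mathcal F$, where $f=|\mathcal F|/\binom ks$. For $s=1$ we have $N(\mathcal F)=fk$, so let $s\ge2$.

Fix $\delta>0$, and call $p$ *rich* if it lies in at least $\delta\binom{k-1}{s-1}$ members of $\mathcal F$. At most $s\delta\binom ks$ members contain an element that is not rich. If $b$ elements are rich, then $(b/k)^s\ge\binom bs/\binom ks\ge f-s\delta$. Hence $b/k\ge f^{1/s}-(s\delta)^{1/s}$.

Let $p$ be rich. A member through $p$ shares a second element with at most $(s-1)\binom{k-2}{s-2}$ members through $p$. A greedy choice therefore gives $g\ge\delta(k-1)/(s-1)^2$ members through $p$ that are otherwise disjoint. The probability that $p$ closes none of them is $\int_0^1(1-t^{s-1})^g\,dt$, which tends to zero as $k\to\infty$. Letting $\delta\to0$ afterwards proves the claim. □

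**Lemma 7.** *There is an atomless measure $\omega$ on $[0,Y]$, with total mass and first moment both equal to $1/(1-c)$, such that $\int q^s\,d\omega\le1$ for every nonincreasing step function $q:[0,Y]\to[0,1]$ with $\int_0^Yq(y)\,dy\le1$.*

*Proof.* Put $z=Y-1$. The equation $c^s+c=1$ gives $(1+z)^s-1=1/z$. So the numbers $\lambda_j=\binom sjz^{j+1}$, for $1\le j\le s$, sum to 1. Let $\gamma=\sum_jj\lambda_j$ and $K=z^{-\gamma-1}$. For $u>0$, the weighted AM–GM inequality gives

$$(1+u)^s-1=\frac1z\sum_j\lambda_j(u/z)^j\ \ge\ Ku^\gamma. \tag{4}$$

Give $\omega$ the density $\gamma(1-y)^{\gamma-1}$ on $[0,1]$ and the density $K\gamma(y-1)^{\gamma-1}$ on $[1,Y]$. Its mass is $1+1/z=1/(1-c)$. Its first moment is $\frac1{\gamma+1}+\frac1z+\frac\gamma{\gamma+1}$, which is the same number.

Since $Y>1$, we may increase $q$, by mixing it with the constant 1, until its integral equals 1. Then $q(y)=\Pr[X>y]$ almost everywhere, for a finitely supported random variable $X\in[0,Y]$ of mean 1. The distributions of mean 1 on a finite set form a polytope whose vertices have at most two support points. As $\int q^s\,d\omega$ is convex in the distribution, it suffices to check these vertices.

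If $X=1$ surely, the integral equals 1. Otherwise $X$ takes two values $1-\alpha$ and $1+\alpha u$, with $\alpha,u>0$, and the larger has probability $1/(1+u)$. By (4),

$$\int q^s\,d\omega=1-\alpha^\gamma+\frac{\alpha^\gamma+K(\alpha u)^\gamma}{(1+u)^s}\le1. \qquad □$$

We can now build the template. Fix an integer $J\ge1$ and let $k\to\infty$. Put $y_j=jY/J$ and $a=\lfloor\sqrt k\rfloor$. For $1\le j\le J$, put

$$n_j=\Big\lceil\frac{k}{a\,y_j}\Big\rceil=(1+o(1))\frac k{a\,y_j}.$$

Both $a$ and every $n_j$ tend to infinity, so the UGC is not needed.

The vertices of $H$ are the pairs $(T,j)$, where $T$ is an $s$-subset of $[k]$ and $j\in\{1,\dots,J\}$ is a level. This vertex has type $T$, weight $\omega((y_{j-1},y_j])/\binom ks$, and $n(T,j)=n_j$. The edges are all triangular sets that split into $a$ blocks, where each block consists of $n_j$ vertices of one level $j$. By Lemma 7,

$$\operatorname{val}(H)=\frac{1+o(1)}k\sum_jy_j\,\omega((y_{j-1},y_j])\le\frac{(1+o(1))(1+Y/J)}{(1-c)\,k}. \tag{5}$$

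Let $S$ cover $H$. Define $\theta(T)$ as the largest $y_j$ with $(T,j)\notin S$, or 0 if there is none. Take $f$ and $\mathcal T$ from Lemma 6, and let $N_j$ be the number of members of $\mathcal T$ with $\theta=y_j$. The corresponding vertices $(T,j)$ form a triangular set outside $S$. This set contains no edge, so $\sum_j\lfloor N_j/n_j\rfloor<a$. Consequently

$$\sum_{T\in\mathcal T}\theta(T)=(1+o(1))\frac ka\sum_j\frac{N_j}{n_j}\le(1+o(1))\frac ka(a+J)=(1+o(1))k.$$

Lemma 6 now gives $\int_0^Yf^{1/s}\,dy\le\kappa$, for some $\kappa\ge1$ that tends to 1 independently of $S$. Applying Lemma 7 to $q=f^{1/s}/\kappa$ gives $\int f\,d\omega\le\kappa^s=1+o(1)$.

The weight outside $S$ is at most the average of $\omega([0,\theta(T)])$ over all $T$, and this average equals $\int f\,d\omega$. Hence

$$\operatorname{vc}(H)\ge\frac1{1-c}-1-o(1)=\frac c{1-c}-o(1).$$

With (5), this yields $\operatorname{vc}(H)/\operatorname{val}(H)\ge(c-o(1))k/(1+Y/J)$. Replacing the weights by nearby rationals changes the ratio arbitrarily little. Since $J$ is arbitrary, Lemmas 1 and 4 give $\rho^*(k,s)\ge c_sk-o(k)$. This completes (b) and the proof of Theorem 1. □

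## 5 Conclusion

We reduced the fusion of $k$ consistent labelings to a covering problem with triangular edges. One rounding procedure improves the two-parent factor of [1] from 2 to $4/3$. Unless P = NP, it also attains the best leading coefficient for each fixed amount of sharing, and the best two leading terms for unrestricted sharing. The exact thresholds for small populations remain open, beginning with $\rho^*(3,3)$. Our results are worst-case guarantees, and we have not evaluated the algorithm on vision data.
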